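# The Worst-Case Cost of Centroid Search in Radial-Basis Value Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A radial-basis value function (RBVF) is maximized by evaluating it at its $N$ centroids and keeping the best. With the negative-exponential radial-basis function (RBF), this search is exact for one-dimensional actions. We ask how much it can lose for Euclidean actions of dimension $d\ge2$ when the centroids are unconstrained, measuring loss as a fraction of the range of the centroid values. For the negative exponential and fixed $d$, the worst-case loss is $1-\Theta((\log N)^{-(d-1)/4})$. We then optimize over all continuous positive RBFs with $O(r^{-d})$ decay, leaving $N$ unrestricted. In the plane, the worst-case loss can be made arbitrarily small but never zero. For $d\ge3$ it is bounded away from zero. We find its infimum exactly for $d\ge12$, where it is $1-\Theta((3/4)^{d/4})$, and bracket it for $3\le d\le11$. The upper bounds come from the RBFs $e^{-r^\alpha}$ with small $\alpha$. These retain universal approximation and, for $\alpha\le1/4$, lose at most $\alpha\log(eN/\alpha)$ in every dimension.

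## Introduction

Value-based reinforcement learning (RL) maximizes a learned function $\widehat Q(s,\cdot)$ whenever it acts greedily or forms a bootstrapped target. With continuous actions, the function class determines whether this step is feasible. Quadratic and concave classes make it easy but limit what can be represented (Gu et al. 2016; Amos, Xu, and Kolter 2017).

Asadi et al. (2021) proposed deep RBVFs, which are universal approximators and are maximized by searching over their centroids. They proved that the search is exact in one dimension. In higher dimensions they bounded its error by a quantity that decays exponentially in an inverse smoothing parameter $\beta$, provided the centroids are held fixed and distinct. In a deep RBVF, however, a network places the centroids, and nothing keeps them apart. A guarantee that holds throughout training should not depend on where they are. Asadi et al. also left the choice of other RBFs to future work.

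Korkmaz et al. (2025) noted that the maximum of an RBVF can miss the centroids, and returned to wire fitting (Baird and Klopf 1993). Wire fitting is exact because, as in the interpolation of Shepard (1968), the weight of the best control point is infinite at that point. We know of no earlier work that determines what a bounded RBF can guarantee uniformly over the centroids.

We determine the order of the worst-case error for the negative exponential, and find that it approaches the entire range of values. We then ask which decaying RBF has the smallest worst-case error. An exact RBF exists only for $d=1$, and arbitrarily accurate ones exist only for $d\le2$. For $d=2$ and $d\ge12$ we compute the optimal error, and show that it is approached by raising the distance in the original layer to a small power.

Our tools come from potential theory. Maximum principles that hold up to a constant go back to Ugaheri (1950). The weights in Lemma 1 are a discrete pseudo-balayage, and Zorii (2023) showed that this operation can increase mass when a point charge is swept onto a sphere. Our lower bound for general RBFs builds on the same configuration. Lemma 2 multiplies by a power of the radius and symmetrizes, a device from bounds on atomic ionization (Lieb 1984; Nam 2012). A related extremal problem, with distances in place of inverse powers, is the Steiner star ratio (Fekete and Meijer 2000). Our use of Ptolemy's inequality follows the theory of quasi-metric kernels (Frazier, Nazarov, and Verbitsky 2014).

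## Background

We fix a state and omit it from the notation. Given an RBF $g$, centroids $a_1,\dots,a_N\in\mathbb R^d$, values $v_1,\dots,v_N$, and $\beta>0$, the RBVF is

$$\widehat Q(a):=\frac{\sum_i g(\beta\|a-a_i\|)\,v_i}{\sum_i g(\beta\|a-a_i\|)},$$

where the norm is Euclidean. Its *gap* is $\sup_a\widehat Q(a)-\max_i\widehat Q(a_i)$. We take $v_i\in[0,1]$; for general values, our bounds scale with the range $\Delta=\max_i v_i-\min_i v_i$.

For $g(r)=e^{-r}$, the proof of Asadi et al. bounds the gap by

$$\Delta\sum_{i\ne i^*}\big(1+e^{\beta\|a_i-a_{i^*}\|}\big)^{-1},$$

where $i^*$ indexes the largest value. This bound gives nothing once many centroids lie within $1/\beta$ of $a_{i^*}$.

We call $g:[0,\infty)\to(0,\infty)$ *admissible* if it is continuous and $g(r)=O(r^{-d})$ as $r\to\infty$. Gaussian, exponential, and Matérn RBFs are admissible, as are the *stretched exponentials*

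$$g_\alpha(r):=e^{-r^\alpha},\qquad 0<\alpha\le1 .$$

Some decay must be required, since a constant $g$ has no gap and represents only constants.

## Worst-Case Centroid Search

Let $G_{d,N}(g)$ be the supremum of the gap over all RBVFs with at most $N$ centroids in $\mathbb R^d$. Define

$$G_d(g):=\sup_N G_{d,N}(g),\qquad G_d^*:=\inf_{g\text{ admissible}}G_d(g).$$

These quantities do not depend on $\beta$, because changing $\beta$ amounts to rescaling the centroids. Our upper bounds hold on every action set that contains the centroids. Each of our examples fits inside any action set with nonempty interior once $\beta$ is large enough. Centroids may coincide, but by continuity the suprema are the same for distinct centroids.

Asadi et al. proved that $G_1(g_1)=0$. Our first result shows what happens to their RBF in every other dimension. All proofs appear in the Appendix.

**Theorem 1.** *Fix $d\ge2$. For $N\ge2$,*

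$$1-G_{d,N}(g_1)=\Theta_d\big((\log N)^{-(d-1)/4}\big).$$

Thus an RBVF can be close to $0$ at every centroid and close to $1$ elsewhere. To describe what other RBFs can achieve, let $\omega$ be uniform on the unit sphere of $\mathbb R^d$, and set

$$W_p:=\mathbf E\|e_1-\omega\|^{-p}=\frac{2^{d-2-p}\,\Gamma(\frac d2)\,\Gamma(\frac{d-1-p}2)}{\sqrt\pi\,\Gamma(d-1-\frac p2)}\qquad(p<d-1),$$

$$H_d:=\max_{0\le p\le d-2}\frac1{W_p},\qquad \Phi(h):=\frac{\sqrt h-1}{\sqrt h+1}.$$

We have $W_0=W_{d-2}=1$, and $W_p$ is strictly log-convex in $p$. Hence $H_2=1$, and $H_d>1$ for $d\ge3$.

**Theorem 2.** *Let $d\ge2$ and $h_d:=\max\{H_d,(d+2)/4\}$.*

1. *Every admissible $g$ has $G_d(g)>\Phi(H_d)$.*
2. *$\limsup_{\alpha\to0}G_d(g_\alpha)\le\Phi(h_d)$.*
3. *For $d=2$ and for $d\ge12$, $G_d^*=\Phi(H_d)$. As $d\to\infty$,*
$$1-G_d^*\sim2\,(8/3)^{1/4}\,(3/4)^{d/4}.$$

For $3\le d\le11$, the two bounds differ and we do not determine $G_d^*$ exactly.

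Part 1 fixes the RBF and lets $N$ grow, as a universal approximation theorem does. If $N$ is known in advance, the RBF can be adapted to it.

**Theorem 3.** *For $0<\alpha\le1/4$ and all $d$ and $N$,*

$$G_{d,N}(g_\alpha)\le\alpha\log(eN/\alpha).$$

Replacing $g_1$ by $g_\alpha$ leaves the search procedure unchanged. Proposition 4, in the Appendix, shows that it also preserves universal approximation, with centroid values taken from the target function.

## Examples

### Negative-Exponential RBVFs

Take $\beta=1$. Put many centroids of value $0$ at $Le_1$, and a unit grid of centroids of value $1$ on a disc of radius $\sqrt L$ in the hyperplane $e_1^\perp$. Each grid point feels only a bounded total weight from the grid, so the cluster drags its value down. Seen from $-Le_1$, all grid points lie almost on the straight path to the cluster. Their weights add, and they dominate. The cluster needs about $e^L$ centroids, which explains the logarithm in Theorem 1.

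### Arbitrary RBVFs

Spread centroids of value $1$ over a sphere, and centroids of value $0$ over a much larger concentric sphere. A bounded RBF that decays quickly must behave like $r^{-p}$ at some scale, for each intermediate $p$. When the inner sphere has that radius, it exerts at least $1/W_p$ times as much weight at its center as on itself. Theorem 2 says that, for $d\ge12$, this is the only obstruction to a good choice of RBF.

### RBVFs for Control

Consider a one-state MDP whose reward is an RBVF with gap $G$, and whose discount factor is $\gamma$. Its optimal value function is an RBVF with the same centroids and shifted values. An agent that represents it exactly and acts by centroid search still loses $G/(1-\gamma)$.

The table evaluates Theorem 2 at the action dimensions of common benchmarks. These are worst-case values over all $N$, not measurements of trained agents.

| Domain | $d$ | $G_d(g_1)$ | $G_d^*$ |
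|---|---|---|---|
| Pendulum | 1 | 0 | 0 |
| Hopper | 3 | 1 | between 0.014 and 0.056 |
| HalfCheetah | 6 | 1 | between 0.10 and 0.18 |
| Ant | 8 | 1 | between 0.17 and 0.23 |
| Humanoid | 17 | 1 | $\Phi(H_{17})\approx0.46$ |

## Conclusion

With unconstrained centroids and $d\ge2$, centroid search with the negative exponential can miss almost the whole range of values. With $N$ also unrestricted, no admissible RBF is exact, and for $d\ge3$ none is arbitrarily accurate. Stretched exponentials approach the best possible guarantee when $d=2$ or $d\ge12$, and give a dimension-free guarantee for a fixed number of centroids.

## Future Work

We expect $G_d^*=\Phi(H_d)$ to hold for $3\le d\le11$ as well. This would follow from improving Lemma 2 to the constant $H_d$, where the only missing exponents are $d-4<p<d-2$. We have not tested stretched exponentials in RL. Their cusp sharpens as $\alpha$ shrinks, and its effect on gradient-based learning deserves study.

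## References

Amos, B.; Xu, L.; and Kolter, J. Z. 2017. Input convex neural networks. *ICML*.

Asadi, K.; Parikh, N.; Parr, R. E.; Konidaris, G. D.; and Littman, M. L. 2021. Deep radial-basis value functions for continuous control. *AAAI*. arXiv:2002.01883.

Baird, L. C.; and Klopf, A. H. 1993. Reinforcement learning with high-dimensional, continuous actions. Technical report, Wright Laboratory.

Fekete, S. P.; and Meijer, H. 2000. On minimum stars and maximum matchings. *Discrete Comput. Geom.* 23.

Frazier, M.; Nazarov, F.; and Verbitsky, I. E. 2014. Global estimates for kernels of Neumann series and Green's functions. *J. London Math. Soc.* 90.

Gu, S.; Lillicrap, T.; Sutskever, I.; and Levine, S. 2016. Continuous deep Q-learning with model-based acceleration. *ICML*.

Korkmaz, Y.; Bhuwania, U.; Jain, A.; and Bıyık, E. 2025. Actor-free continuous control via structurally maximizable Q-functions. *NeurIPS*. arXiv:2510.18828.

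Landkof, N. S. 1972. *Foundations of Modern Potential Theory*. Springer.

Lieb, E. H. 1984. Bound on the maximum negative ionization of atoms and molecules. *Phys. Rev. A* 29.

Nam, P. T. 2012. New bounds on the maximum ionization of atoms. *Comm. Math. Phys.* 312.

Schoenberg, I. J. 1942. Positive definite functions on spheres. *Duke Math. J.* 9.

Shepard, D. 1968. A two-dimensional interpolation function for irregularly-spaced data. *ACM National Conference*.

Ugaheri, T. 1950. On the general potential and capacity. *Japan. J. Math.* 20.

Zorii, N. 2023. Inner Riesz pseudo-balayage and its applications to minimum energy problems with external fields. arXiv:2301.00385.

## Appendix

### Proofs

We normalize $\beta=1$ and $g(0)=1$, and write $K(a,b)=g(\|a-b\|)$. The *odds* at $a$ are $\widehat Q(a)/(1-\widehat Q(a))$.

Let $S$ be the set of centroid locations. For a nonnegative measure $\lambda$ on $S$, write $K\lambda(a)=\sum_b\lambda_bK(a,b)$, and let $|\lambda|$ be its mass. Call $\lambda$ *balanced at $y$* if $K\lambda(a)=K(a,y)$ for every $a\in\operatorname{supp}\lambda$. All three upper bounds use the following lemma.

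**Lemma 1.** *Let $y\notin S$, $h\ge1$, and $\epsilon\ge0$. Suppose that every $\lambda$ balanced at $y$ satisfies*

$$K\lambda(x)\le hK(x,y)+\epsilon|\lambda|/N\qquad\text{for all }x\in S .$$

*Then $\widehat Q(y)-\max_i\widehat Q(a_i)\le\Phi(h)+\epsilon/h$.*

*Proof.* Put $\mu=\sum_iv_i\delta_{a_i}$, $\nu=\sum_i(1-v_i)\delta_{a_i}$, and $Z=K\mu(y)+K\nu(y)$. We may assume $\max_i\widehat Q(a_i)<1$. Let $\kappa$ be the largest odds at a centroid, so that $K\mu\le\kappa K\nu$ on $S$.

Minimize $\langle\lambda,K\lambda\rangle-2K\lambda(y)$ over $\lambda\ge0$ on $S$. A minimizer exists because $K$ has positive entries. The first-order conditions say that $\lambda$ is balanced at $y$ and that $K\lambda\ge K(\cdot,y)$ on $S$. Balance gives $\lambda_b\le K(b,y)$, so $|\lambda|\le Z$. Since $K$ is symmetric and $|\nu|\le N$,

$$K\mu(y)\le\langle\mu,K\lambda\rangle=\langle\lambda,K\mu\rangle\le\kappa\langle\lambda,K\nu\rangle=\kappa\langle\nu,K\lambda\rangle\le\kappa\big(hK\nu(y)+\epsilon Z\big).$$

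Dividing by $Z$ and rearranging gives $\widehat Q(y)\le\frac{h\kappa}{1+h\kappa}+\frac\epsilon h$. Finally, $\frac{h\kappa}{1+h\kappa}-\frac\kappa{1+\kappa}$ is largest at $\kappa=h^{-1/2}$, where it equals $\Phi(h)$. ∎

**Theorem 1 (restated).** *For fixed $d\ge2$, $1-G_{d,N}(g_1)=\Theta_d((\log N)^{-(d-1)/4})$.*

*Proof.* Implied constants depend only on $d$.

*The example.* We may assume that $N$ is large. Let $L=\frac12\log N$. Give value $1$ to the $n=\Theta(L^{(d-1)/2})$ points of $\{0\}\times\mathbb Z^{d-1}$ with norm at most $\sqrt L$. Place $n'=\lceil e^L\sqrt n\rceil$ centroids of value $0$ at $Le_1$. Then $n+n'\le N$, and each grid point is at distance between $L$ and $L+\frac12$ from $\pm Le_1$. The odds are

- at least $ne^{-L-1/2}/(n'e^{-2L})=\Omega(\sqrt n)$ at $-Le_1$;
- at most $O(1)/(n'e^{-L-1/2})=O(1/\sqrt n)$ at a grid point;
- at most $ne^{-L}/n'=O(1/\sqrt n)$ at $Le_1$.

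The gap is therefore at least $1-O(n^{-1/2})$.

*The upper bound.* Now let $L=\log(2N)$. Take $y\notin S$, a measure $\lambda$ balanced at $y$, and $x\in S$, and put $D=\|x-y\|$. Points farther than $L$ from $x$ contribute at most $|\lambda|/(2N)$ to $K\lambda(x)$. We will show that the remaining points contribute at most $he^{-D}$, with $1\le h=O(L^{(d-1)/2})$. Lemma 1 then gives $1-G_{d,N}\ge\frac2{1+\sqrt h}-\frac1{2h}\ge\frac1{2\sqrt h}$, as required.

Write $\rho_b=\|b-y\|$ and $\xi_b=\|x-b\|+\rho_b-D\ge0$. Our task is to bound

$$\sum_{\|b-x\|\le L}\lambda_be^{\rho_b}e^{-\xi_b}.\tag{1}$$

Call a set a *tube* if any two of its points satisfy $\|a-b\|\le|\rho_a-\rho_b|+4$. Applying balance at the support point of a tube with the largest $\rho_a$ shows that $\sum_{b\in\text{tube}}\lambda_be^{\rho_b}\le e^4$.

The ball $\{\rho_b<1\}$ is a tube. For $R=1,2,4,\dots$, take a maximal $1/R$-separated set of directions from $y$. The points of the shell $\{R\le\rho_b<2R\}$ whose direction is within $1/R$ of a chosen one form a tube, and these tubes cover the shell.

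Let $\chi_b$ be the distance between the unit vectors from $y$ toward $b$ and toward $x$. Projecting onto the line through $x$ and $y$ gives $\xi_b\ge\rho_b\chi_b^2/2$. The identity $\|x-b\|^2=(D-\rho_b)^2+D\rho_b\chi_b^2$ gives $\xi_b\ge D\rho_b\chi_b^2/(2L)$ when $\|b-x\|\le L$. Use the first bound if $R\le2L$. Otherwise use the second, noting that $D\ge\rho_b-L\ge R/2$. For the terms of (1) in the shell, we obtain

$$\xi_b\ge(R\chi_b)^2/(4\Lambda),\qquad\Lambda:=\min\{R,L\}.$$

For $j\ge1$, only $O((j\sqrt\Lambda)^{d-1})$ tubes contain a point with $R\chi_b<j\sqrt\Lambda$. So the shell contributes

$$O\Big(\sum_{j\ge1}(j\sqrt\Lambda)^{d-1}e^{-(j-1)^2/4}\Big)=O(\Lambda^{(d-1)/2}).$$

The shells with $R\le2L$ contribute $O(L^{(d-1)/2})$ in total, by a geometric sum. At most two other shells meet the ball $\{\|b-x\|\le L\}$. Hence (1) is $O(L^{(d-1)/2})$. ∎

We prove the three parts of Theorem 2 separately.

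**Theorem 2, part 1 (restated).** *For $d\ge2$, every admissible $g$ has $G_d(g)>\Phi(H_d)$.*

*Proof.* Let $\bar g(R,L)=\mathbf E\,g(\|Re_1-L\omega\|)$, which is symmetric in $R$ and $L$. We first find $R>0$ such that

$$h:=g(R)/\bar g(R,R)>H_d.\tag{2}$$

For $d\ge3$, choose $p\in(0,d-2)$ with $W_p=1/H_d$, and let $R$ maximize $r^pg(r)$. Then $g(r)\le g(R)(R/r)^p$, strictly for small $r$. Hence $\bar g(R,R)<g(R)W_p$.

For $d=2$, suppose that $\bar g(R,R)\ge g(R)$ for all $R$. Let $(U_n)$ be the random walk with steps distributed as $\log\|e_1-\omega\|$. Then $g(e^{U_n})$ is a bounded submartingale, so it converges almost surely. The steps have mean zero and finite positive variance, so $\liminf U_n=-\infty$ and $\limsup U_n=\infty$. The limit must then equal both $g(0)$ and $0$, a contradiction. This proves (2).

Next we claim that

$$\limsup_{L\to\infty}\bar g(R,L)/g(L)\ge1.\tag{3}$$

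Let $\Omega$ be any ball of radius $\rho>R$. The set of pairs $(b,\omega)$ with $b,b+R\omega\in\Omega$ is invariant under the measure-preserving map $(b,\omega)\mapsto(b+R\omega,-\omega)$. This map inverts the ratio $g(\|b+R\omega\|)/g(\|b\|)$. Since $s+1/s\ge2$,

$$\frac1{|\Omega|}\int_\Omega\frac{\bar g(R,\|b\|)}{g(\|b\|)}\,db\ge(1-R/\rho)^d .$$

Taking $\Omega$ large and far from the origin proves (3).

Now equidistribute centroids of value $1$ on the sphere of radius $R$, and centroids of value $0$ on the sphere of radius $L$. Let their numbers grow with ratio tending to $\kappa$. The odds at a point of norm $s$ converge to $\kappa\bar g(s,R)/\bar g(s,L)$, uniformly on compact sets. Choose $\kappa$ so that this limit is $h^{-1/2}$ at $s=R$. The limiting odds at the origin and on the outer sphere are then

$$h^{1/2}\,\frac{\bar g(R,L)}{g(L)}\qquad\text{and}\qquad h^{-1/2}\,\frac{\bar g(R,L)^2}{\bar g(R,R)\,\bar g(L,L)}.$$

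Admissibility gives $\bar g(R,L)=O(L^{-d})$. A cap of radius $1$ gives $\bar g(L,L)=\Omega(L^{1-d})$. So the second expression tends to $0$ as $L\to\infty$, and (3) yields $G_d(g)\ge\Phi(h)>\Phi(H_d)$. ∎

For part 2, we first treat pure powers, and then compare $g_\alpha$ with a power at each scale. Put $Y(z,w)=\|w\|/\|z-w\|$.

**Lemma 2.** *Let $d\ge2$ and $p\ge0$. Every probability measure $m$ with compact support in $\mathbb R^d\setminus\{0\}$ satisfies*

$$\tau:=\sup_{z\in\operatorname{supp}m}\int Y(z,w)^p\,dm(w)\ge1/h_d .$$

*Proof.* The case $p=0$ is trivial. For $p>0$ with $d-2\le p<d$, Frostman's maximum principle states that the potential $\int\|z-w\|^{-p}d\mu(w)$ of a positive measure is bounded everywhere by its supremum on $\operatorname{supp}\mu$ (Landkof 1972, Theorem 1.10). Taking $d\mu=\|w\|^pdm$ and $z=0$ gives $\tau\ge1$. Jensen's inequality extends this to $p\ge d$. It remains to treat $0<p<d-2$. Put $q=p/2$.

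*Step 1: a positive semidefinite kernel.* Let $P_\ell$ be the Gegenbauer polynomials for the sphere in $\mathbb R^d$, with $P_\ell(1)=1$. Write $c=\langle e_1,\omega\rangle$. For $\zeta>1$,

$$(2\zeta-2c)^{-q}=\sum_{\ell\ge0}n_\ell k_\ell(\zeta)P_\ell(c),\qquad k_\ell(\zeta):=\mathbf E\big[(2\zeta-2c)^{-q}P_\ell(c)\big],$$

where $n_0=1$ and $n_\ell>0$. We use two standard identities, valid for $\ell\ge1$ and smooth $f$:

$$(2\ell+d-2)\,cP_\ell=(\ell+d-2)P_{\ell+1}+\ell P_{\ell-1},$$

$$(2\ell+d-2)\,\mathbf E[fP_\ell]=\mathbf E[f'\,(P_{\ell-1}-P_{\ell+1})].$$

The first shows that $\mathbf E[c^jP_\ell]$ is nonnegative, zero for $j<\ell$, and positive for $j=\ell$. Expanding in $s=1/\zeta$, we see that $k_\ell>0$, and that $r_\ell:=k_\ell/k_{\ell-1}$ is analytic in $s$ on $[0,1)$ with $r_\ell(0)=0$. Applying both identities with $f=(\zeta-c)^{1-q}$ gives

$$(2\ell+d-2)\,\zeta k_\ell=(\ell+q-1)k_{\ell-1}+(\ell+d-1-q)k_{\ell+1},$$

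that is,

$$(2\ell+d-2)\,r_\ell=s\big[(\ell+q-1)+(\ell+d-1-q)\,r_\ell r_{\ell+1}\big].$$

By induction on the degree, simultaneously for all $\ell$, every Taylor coefficient of $r_\ell$ is nonnegative. By Pringsheim's theorem, the series converge on $[0,1)$. So for $\ell\ge1$, $k_\ell/k_0=r_1\cdots r_\ell$ is a series in $1/\zeta$ with nonnegative coefficients and no constant term.

For nonzero $z,w$, now let $u=\log(\|w\|/\|z\|)$, and let $c$ be the cosine of the angle between them. Fix $\eta>1$. Then

$$\cosh u\,\frac{(2\eta\cosh u-2c)^{-q}}{k_0(\eta\cosh u)}-\cosh u=\sum_{\ell\ge1}n_\ell\Big[\cosh u\,\frac{k_\ell}{k_0}(\eta\cosh u)\Big]P_\ell(c).\tag{4}$$

Each bracket is a nonnegative combination of nonnegative integer powers of $1/\cosh u$, which is a positive definite function of $u$. Each $P_\ell(c)$ is a positive semidefinite kernel (Schoenberg 1942). The series converges uniformly, since every term is dominated by its value at $u=0$, $c=1$. By the Schur product theorem, (4) is a positive semidefinite kernel in $(z,w)$.

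*Step 2: symmetrization.* Integrate the inequality $\int Y(z,w)^pdm(w)\le\tau$ against $\|z\|^{-2}dm(z)$. Put $dm'=\|w\|^{-1}dm$. Using $Y^p=e^{qu}(2\cosh u-2c)^{-q}$ and symmetrizing in $z,w$, we get

$$\iint\cosh((q+1)u)\,(2\cosh u-2c)^{-q}\,dm'dm'\le\tau\iint\cosh u\,dm'dm' .$$

Replacing $2\cosh u$ by $2\eta\cosh u$ decreases the left side. Step 1 then shows that $\tau$ is at least the minimum of $k_0(\eta\cosh u)\cosh((q+1)u)/\cosh u$ over the bounded range of $u$. Since $W_p<\infty$, $k_0$ extends continuously to $[1,\infty)$, and we may let $\eta\downarrow1$. With $\rho=e^{-2|u|}$, the result is

$$\tau\ge\inf_{0\le\rho\le1}\frac{1+\rho^{q+1}}{1+\rho}\,F(\rho),\qquad F(\rho):=\mathbf E\|e_1-\sqrt\rho\,\omega\|^{-p}.$$

*Step 3: the radial inequality.* First,

$$\frac{1+\rho^{q+1}}{1+\rho}\ge\frac1{1+\frac q2(1-\rho)}.\tag{5}$$

Indeed, for $u\ge0$ this rearranges to $\sinh(qu)\le q\sinh u\cosh((q+1)u)$, which follows from $\sinh(qu)\le qu\cosh(qu)$.

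Next, put $b=q+1-\frac d2<0$. The standard expansion of a spherical mean in powers of the Laplacian gives $F(\rho)={}_2F_1(q,b;\frac d2;\rho)$, with $F(0)=1$ and $F(1)=W_p$. By Euler's transformation, $F''$ is a positive multiple of

$$b(b+1)\,(1-\rho)^{d/2-q-b-2}\,{}_2F_1\big(\tfrac d2-q,\tfrac d2-b;\tfrac d2+2;\rho\big).$$

The last factor is positive, so $F''$ has the sign of $b(b+1)$.

If $p\le d-4$, then $F$ is convex. The function $\rho^{q/2}F(\rho)=k_0(\cosh u)$ has zero derivative at $u=0$, because $W_{p+2}<\infty$. Hence $F'(1)=-qW_p/2$, and $F(\rho)\ge W_p(1+\frac q2(1-\rho))$. With (5), this gives $\tau\ge W_p\ge1/H_d$.

If $p>d-4$, then $F$ is concave and lies above its chord. With (5),

$$\tau\ge\min_{0\le s\le1}\frac{W_p+(1-W_p)s}{1+qs/2}=\min\Big\{W_p,\frac4{4+p}\Big\}\ge\frac1{h_d}.\qquad∎$$

For the comparison with $g_\alpha$, fix $x\ne y$. For $a,b\notin\{x,y\}$, write

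$$A=\|a-y\|,\quad B=\|b-x\|,\quad C=\|a-b\|,\quad D=\|x-y\|,$$

$$M(a,b):=\frac{K(a,b)K(x,y)}{K(a,y)K(x,b)}=\exp(A^\alpha+B^\alpha-C^\alpha-D^\alpha),\qquad X(a,b):=\frac{AB}{CD}.$$

Define the *scale* of a point, and the local exponent at that scale, by

$$t(a):=\log\frac{\|a-x\|}{\|a-y\|},\qquad p(t):=\alpha\big(De^{-|t|}\big)^\alpha .$$

Note that $|\log p(t)-\log p(t')|\le\alpha|t-t'|$. Exchanging $(a,x)$ with $(b,y)$ preserves $M$ and $X$, and replaces $(t(a),t(b))$ by $(-t(b),-t(a))$.

**Lemma 3.**

1. *Given $\Lambda,T,\epsilon>0$, the following holds for all sufficiently small $\alpha$, uniformly in $x,y,t_0$. If $t(a)$ and $t(b)$ are within $\Lambda$ of $t_0$, then*
$$\log M(a,b)\ge p(t_0)\big(\min\{\log X(a,b),T\}-\epsilon\big).$$
2. *If $\alpha\le\frac12$ and $t(b)-t(a)\ge L\ge6$, then $\log M(a,b)\ge-8\,p(t(a))\,e^{-L/4}$.*

*Proof.* The triangle inequality gives

$$A\ge\frac D{1+e^{t(a)}},\qquad B\ge\frac D{1+e^{-t(b)}},\qquad\|a-x\|\le2De^{t(a)}\ \text{ if }e^{t(a)}\le\tfrac12.\tag{6}$$

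For the first claim, suppose it fails along a sequence with $\alpha\to0$. By the exchange symmetry, assume $t_0\le0$. Both $\log M/p(t_0)$ and $X$ are invariant under dilation, so assume $D=e^{-t_0}\ge1$. With $\psi(r)=(r^\alpha-1)/\alpha$,

$$I:=\log M/p(t_0)=\psi(A)+\psi(B)-\psi(C)-\psi(D).$$

By (6), $A,B\ge1/(1+e^\Lambda)$. Pass to a subsequence on which $A,B,C,D$ converge in $[0,\infty]$.

The increasing functions $\psi$ converge to $\log$ uniformly on compact subsets of $(0,\infty)$. Also, if $r\to\infty$ and $r-r'$ is bounded, then $\psi(r)-\psi(r')\to0$ and $\log(r/r')\to0$. There are four cases.

- If $A,B,D$ are bounded, so is $C$. Then $I\to\infty$ if $C\to0$, and $I-\log X\to0$ otherwise.
- If $D\to\infty$, then (6) bounds $\|a-x\|$, and likewise $\|b-x\|$. So $B$, $C$, and $A-D$ are bounded. The terms in $A$ and $D$ cancel in the limit, and we conclude as in the first case.
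- If $D$ is bounded and exactly one of $A,B$ diverges, say $A$, then $|A-C|\le B+D$ is bounded. So $I-\log X\to0$.
- If $D$ is bounded and both diverge, say with $A\ge B\ge D$, then $C\le A+2B$. Hence $\psi(C)-\psi(A)\le2BA^{\alpha-1}\le2B^\alpha=2+2\alpha\psi(B)$, and $I\to\infty$.

Each case contradicts the assumed failure.

For the second claim, assume $t(a)+t(b)\le0$. Otherwise apply the exchange, which does not increase $p(t(a))$. Then $t(a)\le-L/2$. Put $\rho=De^{t(a)}$. By (6), $\|a-x\|\le2\rho$ and $\min\{B,D\}\ge\rho e^{L/2}/2$. So $A\ge D-2\rho$, $C\le B+2\rho$, and $\min\{B,D\}-2\rho\ge\rho e^{L/2}/4$. By the mean value theorem,

$$\log M\ge-4\rho\,\alpha\,(\rho e^{L/2}/4)^{\alpha-1}\ge-8\,\alpha\rho^\alpha e^{-L/4}.\qquad∎$$

**Theorem 2, part 2 (restated).** *For $d\ge2$, $\limsup_{\alpha\to0}G_d(g_\alpha)\le\Phi(h_d)$.*

*Proof.* Fix $h>h_d$. By Lemma 1, it suffices to show that for all small $\alpha$, every $\lambda$ balanced at $y\notin S$ satisfies $K\lambda(x)\le hK(x,y)$ for $x\in S$. Suppose this fails along a sequence $\alpha_n\to0$, with $S,x,y,\lambda$ depending on $n$. Balance forces $x\notin\operatorname{supp}\lambda$. The probability measures $m_n(b)=\lambda_bK(x,b)/K\lambda(x)$ satisfy

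$$\sum_bm_n(b)M(a,b)=\frac{K(x,y)}{K\lambda(x)}<\frac1h\qquad\text{for all }a\in\operatorname{supp}m_n.\tag{7}$$

The inversion

$$Ja=D\Big(\frac{a-y}{\|a-y\|^2}-\frac{x-y}{D^2}\Big)$$

satisfies $\|Ja\|=e^{t(a)}$ and $X(a,b)=Y(Ja,Jb)$. Also, $Y$ is invariant under dilation. Let $a_n^*$ be a support point of smallest scale $t_n$, and put $p_n=p(t_n)$. Along a subsequence, $p_n\to p\in[0,\infty]$.

*Case $p=\infty$.* Cover $\{1\le\|z\|\le e\}$ by a fixed finite number of sets of diameter at most $e^{-2}$. Dilating and applying $J^{-1}$ covers each window $\{s\le t\le s+1\}$ by that many cells, on each of which $X\ge e^2$. Lemma 3, with $\Lambda=\epsilon=1$ and $T=2$, gives $M\ge e^{p(s)}$ within a cell. By (7), each cell has mass at most $e^{-p(s)}$.

Let $L_n=\lceil8\log p_n\rceil$. For $s\in[t_n,t_n+L_n-1]$ and large $n$, we have $p(s)\ge p_n^{1-8\alpha_n}\ge\sqrt{p_n}$. So the points of scale below $t_n+L_n$ have total mass $O(L_ne^{-\sqrt{p_n}})\to0$. For every other $b$, the second claim of Lemma 3 gives $M(a_n^*,b)\ge e^{-8/p_n}$. The left side of (7) at $a_n^*$ thus has lower limit at least $1$, a contradiction.

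*Case $p<\infty$.* Push $m_n$ forward by $a\mapsto e^{-t_n}Ja$, obtaining measures on $\{\|z\|\ge1\}$. Along a subsequence, they converge vaguely to a measure $m$ with $|m|\le1$, and the images of $a_n^*$ converge to a point $z^*$.

Every $z\in\operatorname{supp}m\cup\{z^*\}$ is a limit of images of support points $a_n'$, and $p(t(a_n'))\to p$. Take $R\ge2e^6\|z\|$ with $m\{\|w\|=R\}=0$, and apply (7) at $a_n'$. Use the first claim of Lemma 3 for the terms whose image has norm at most $R$, and the second for the rest. In the limit,

$$\frac1h\ge e^{-p\epsilon}\int_{\|w\|\le R}\min\{Y(z,w),e^T\}^p\,dm(w)+\big(1-m\{\|w\|\le R\}\big)\exp\Big(-8p\Big(\frac{2\|z\|}R\Big)^{1/4}\Big).$$

Letting $\epsilon\to0$ and $T,R\to\infty$ gives

$$\frac1h\ge\int Y(z,w)^p\,dm(w)+1-|m| .$$

If $m=0$, this is false at $z^*$. Otherwise, apply Lemma 2 to the normalized restrictions of $m$ to large balls. It shows that the supremum of the integral over $z\in\operatorname{supp}m$ is at least $|m|/h_d$. Hence $1/h\ge|m|/h_d+1-|m|\ge1/h_d$, a contradiction. ∎

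**Theorem 2, part 3 (restated).** *$G_d^*=\Phi(H_d)$ for $d=2$ and $d\ge12$, and $1-G_d^*\sim2(8/3)^{1/4}(3/4)^{d/4}$.*

*Proof.* We have $h_2=H_2=1$. The formula for $W_p$ gives

$$\frac{W_{p+2}}{W_p}=\frac{2d-4-p}{4(d-3-p)}.$$

Starting from $W_{d-2}=1$, we get $W_{d-4}=4/d$ and $1/W_{d-6}=d(d+2)/48$. The latter is at least $(d+2)/4$ when $d\ge12$. In these dimensions $h_d=H_d$, so parts 1 and 2 match.

The ratio above equals $1$ at $p=2(d-4)/3$. By log-convexity, the minimizer of $W_p$ is therefore $2d/3+O(1)$. For such $p$, Stirling's formula gives $W_p\sim\sqrt{8/3}\,(3/4)^{d/2}$. The asymptotic follows from $1-\Phi(h)=2/(1+\sqrt h)$. ∎

**Theorem 3 (restated).** *For $0<\alpha\le1/4$, $G_{d,N}(g_\alpha)\le\alpha\log(eN/\alpha)$.*

*Proof.* Put $\Lambda=\log(N/\alpha)$ and $r_0=\Lambda^{1/\alpha}$. Take $y\notin S$, a measure $\lambda$ balanced at $y$, and $x\in S\setminus\operatorname{supp}\lambda$. Support points farther than $r_0$ from $x$ contribute at most $\alpha|\lambda|/N$ to $K\lambda(x)$. Among the remaining ones, if there are any, let $a$ minimize $\|a-x\|/\|a-y\|$, and let $b$ be arbitrary. Ptolemy's inequality gives

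$$CD\le\|a-x\|\,\|b-y\|+AB\le2AB .$$

Also $B\le r_0$ and $|A-D|\le r_0$. We claim that $-\log M(a,b)\le(16^\alpha-1)\Lambda$.

If $D>3r_0$, then $C\le\frac83B$. By concavity of $r^\alpha$,

$$-\log M\le(3^\alpha-2^\alpha)\Lambda+\big((8/3)^\alpha-1\big)\Lambda\le(16^\alpha-1)\Lambda .$$

If $D\le3r_0$, then $A\le4r_0$. The inequalities $|C-D|\le A+B$ and $CD\le2AB$ force $\max\{C,D\}\le4\max\{A,B\}$. The pair $(C^\alpha,D^\alpha)$ thus has no larger maximum and no larger product than $((4A)^\alpha,(4B)^\alpha)$, and hence no larger sum. So

$$-\log M\le(4^\alpha-1)(A^\alpha+B^\alpha)\le(16^\alpha-1)\Lambda .$$

For $\alpha\le1/4$ we have $16^\alpha-1\le4\alpha$. Therefore $K(x,b)\le e^{4\alpha\Lambda}K(a,b)K(x,y)/K(a,y)$. Summing against $\lambda$ and using balance at $a$ gives

$$K\lambda(x)\le e^{4\alpha\Lambda}K(x,y)+\alpha|\lambda|/N .$$

This also holds for $x\in\operatorname{supp}\lambda$, by balance. Lemma 1 now bounds the gap by $\tanh(\alpha\Lambda)+\alpha\le\alpha(\Lambda+1)$. ∎

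The last statement adapts the universal approximation argument of Asadi et al. to $g_\alpha$, with $\beta$ again free.

**Proposition 4.** *Let $Q$ be continuous on a compact set $\mathcal A\subset\mathbb R^d$, and let $\alpha\in(0,1]$ and $\epsilon>0$. There are centroids in $\mathcal A$ such that the RBVF with RBF $g_\alpha$ and values $v_i=Q(a_i)$ is within $\epsilon$ of $Q$ on $\mathcal A$ for all sufficiently large $\beta$.*

*Proof.* Choose $\delta$ so that $Q$ varies by at most $\epsilon/2$ between points at distance at most $2\delta$. Take a finite $\delta$-net of $\mathcal A$ as the centroids. At any $a\in\mathcal A$, the centroids farther than $2\delta$ have total normalized weight at most $N\exp(-(2^\alpha-1)(\beta\delta)^\alpha)$. This tends to $0$ as $\beta\to\infty$, uniformly in $a$, and $Q$ is bounded. ∎
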